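# THE MAXIMUM PRINCIPLE AND STABLE INTERVALS OF CRITICAL VALUES IN LINEAR-QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract:** By a theorem of Ioffe, a normal mathematical programming problem with Lipschitz semi-algebraic data has finitely many critical values. We show that in optimal control even Sard's theorem can fail for such data, and that the failure can be stable. For every $n\ge4$ we construct a semi-algebraic convex body $U\subset\mathbb R^n$ and end conditions such that the problem of minimizing $\int(x_1^2+\dots+x_{n-1}^2-x_n^2)\,dt$ subject to $\ddot x\in U$ is normal and the costs of its Pontryagin extremals cover an interval. Both properties survive all small smooth perturbations of the second order equation, of the end conditions, and of the integrand as a function of $(t,x)$. It follows that normality need not be typical in semi-algebraic control problems, and that linear-quadratic problems with control constraints need not satisfy the Kurdyka–Łojasiewicz inequality.

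**Key words:** *critical value, maximum principle, normal problem, Sard theorem, semi-algebraic set, Fuller phenomenon*

**Mathematics Subject Classification:** *49K15, 49N10, 58K05, 49J53*

## 1 Introduction

A necessary optimality condition is useful to the extent that it leaves few candidates. Ioffe [9] measured this by the set of *critical values*, that is, the costs of feasible points that satisfy the condition. For finite dimensional problems with Lipschitz data definable in an o-minimal structure, he proved that a normal problem has finitely many critical values, uniformly in definable families. He also proved that the right-hand sides for which normality fails form a set of lower dimension. Later work showed that a generic perturbation of a semi-algebraic problem even leaves only finitely many critical points [6].

The principle of Lagrange applies equally to optimal control, where it becomes Pontryagin's maximum principle [10]. A control problem has infinitely many variables, but it is described by finitely many functions of finitely many variables. One may therefore hope that its critical values form a null set if these functions are semi-algebraic, or at least if they are generic. We show that neither is true.

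The main result (Theorem 5.2) concerns the problem

$$\text{minimize }\ \frac12\int_0^3(x_1^2+\dots+x_{n-1}^2-x_n^2)\,dt\quad\text{s.t.}\quad\ddot x=u\in U,$$

with $x$ and $\dot x$ fixed at both ends. For each $n\ge4$ we find end conditions and a semi-algebraic convex body $U$, with analytic boundary of positive curvature, for which the problem is normal and has an interval of critical values. This remains true when the equation is replaced by any nearby smooth equation $\ddot x=F(t,x,\dot x,u)$, the integrand by any nearby smooth $L(t,x)$, and the end conditions by nearby ones. So Sard's theorem fails on a nonempty open set of smooth problems of this form.

Three restrictions should be kept in mind. The body $U$ is specially constructed. The perturbed integrand may not depend on $\dot x$ or $u$. Finally, the result is about the maximum principle alone, and the extremals we produce are not claimed to satisfy conditions of higher order.

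If the maximized Hamiltonian is smooth, a finite dimensional reduction and Sard's theorem show that the critical values are negligible, as for the action spectrum in [8]. In our examples the Hamiltonian is smooth wherever the adjoint vector of the velocity is nonzero. Intervals of critical values are known for functions of finite smoothness [18] and for smooth or polynomial functions on Hilbert space [11, 13]. Those constructions have infinitely many coefficients at their disposal. The recent counterexamples to the sub-Riemannian Sard conjecture [14, 17] concern abnormal curves of systems without control constraints, and the mechanism of [17] needs a non-analytic coefficient. We are not aware of an earlier normal linear-quadratic problem, or of an open set of normal problems, with an interval of critical values.

Our extremals leave a rest point along a self-similar spiral. This is a form of Fuller's phenomenon [7, 19]. Its stability was discovered by Kupka [12], and chaotic versions were found in [20]. The planar spiral is taken from [19]; see also [15]. On each turn of the spiral we give the last coordinate a finite number of nearly independent options, in the spirit of the anti-integrable limit [1]. The options enter the cost like the digits of an expansion with overlapping ranges. As with the blenders of [4], the overlap makes the conclusion stable.

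Section 2 fixes the terminology. The spiral is studied in § 3, the control set is built in § 4, and § 5 contains the main theorems.

Throughout, smooth means $C^\infty$. Smooth functions are close if finitely many of their derivatives are close on a sufficiently large compact set. For functions homogeneous in $p$ we take $|p|=1$.

## 2 The Problem and the Maximum Principle

We consider

$$(\mathbf{OC})\qquad\begin{aligned}&\text{minimize }\int_0^3L(t,x)\,dt\\&\text{s.t. }\ \dot x=v,\quad\dot v=F(t,x,v,u),\quad u\in U,\quad(x,v)(0)=\xi_0,\quad(x,v)(3)=\xi_1.\end{aligned}$$

Here $x,v,u\in\mathbb R^n$, the functions $L$ and $F$ are smooth, $U$ is compact and convex, and controls are measurable. Set

$$h_F(t,x,v,p)=\max_{u\in U}\langle p,F(t,x,v,u)\rangle.$$

A feasible process satisfies the *maximum principle* with multiplier $\lambda\in\{0,1\}$ if there are absolutely continuous $q,p$, with $(\lambda,q,p)\ne0$, such that almost everywhere

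$$\dot q=\lambda L_x-F_x^Tp,\qquad\dot p=-q-F_v^Tp,\qquad\langle p,F\rangle=h_F.\tag{2.1}$$

**Definition 2.1.** An *extremal* is a feasible process that satisfies (2.1) with $\lambda=1$. Its cost is a *critical value*. The problem is *normal* if no feasible process satisfies the maximum principle with $\lambda=0$.

The unperturbed data are

$$F_0(t,x,v,u)=u,\qquad L_0(x)=\tfrac12(x_1^2+\dots+x_{n-1}^2-x_n^2).$$

Call a function on a cone in $\mathbb R^n\setminus\{0\}$ *round* if it is smooth, positive, positively homogeneous of degree one, and its Hessian at each $p$ is positive definite on a hyperplane transversal to $p$. A round function on $\mathbb R^n\setminus\{0\}$ is the support function $h_U$ of a convex body with $0\in\operatorname{int}U$ and smooth, positively curved boundary. Every support function that is positive off the origin can be approximated by round functions, uniformly on the unit sphere [16].

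Suppose $h_U$ is round and $F$ is close to $F_0$. For $p\ne0$ the maximum defining $h_F$ is then attained at a single, nondegenerate point of $\partial U$. Hence $h_F$ is smooth for $p\ne0$ and close to $h_U$. In that region the state equations and (2.1) with $\lambda=1$ form the Hamiltonian system of

$$H=\langle q,v\rangle+h_F(t,x,v,p)-L(t,x).$$

We write $Z=(x,v,q,p)$ and $\operatorname{pr}Z=(x,v)$.

**Lemma 2.2.** *Suppose that for $F=F_0$ and given $\xi_0,\xi_1$ some feasible control takes values in $\operatorname{int}U$ on an interval. Then $(\mathbf{OC})$ is normal for all nearby $F,\xi_0,\xi_1$.*

*Proof.* Otherwise take abnormal problems converging to the given one, with $|(q,p)(0)|=1$. Along a subsequence the controls converge weakly to a control $u$ feasible for the given problem. The adjoint vectors converge uniformly to a nonzero affine function $p$, and $\int\langle p,u\rangle=\int h_U(p)$. Since $p$ is affine and $u=\ddot x$, the left side depends only on the end conditions. Thus every feasible control maximizes $\langle p(t),\cdot\rangle$ over $U$ almost everywhere, contrary to the assumption. □

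## 3 A Self-similar Extremal

Let $n\ge4$. Identify $\mathbb R^n$ with $\mathbb C\times\mathbb R^{n-3}\times\mathbb R$ and write $p=(z,y,w)$, $y=(y_1,y')$. Let $e$ be the first basis vector of $\mathbb R^{n-3}$. Put $\omega=\sqrt5$ and $P=2\pi/\omega$, and define the *phase* $\ell$ by $z=|z|e^{i\omega\ell}$. Consider

$$h_0(p)=126|z|-24y_1+\frac{K_0\,\big|y-|z|e\big|^2+k(\ell)w^2}{2|z|}.\tag{3.1}$$

The constant $K_0>0$ is chosen below. The smooth, positive, $P$-periodic function $k$ is chosen in § 4.

Let $\Gamma=\{z\ne0,\ y=|z|e,\ w=0\}$. At a point of $\Gamma$ with $|z|=1$, the Hessian of $h_0$ on the tangent space of the cylinder $|z|=1$ is diagonal, with entries $126$, $K_0$ and $k$. So $h_0$ is round near $\Gamma$.

The system with Hamiltonian $H_0=\langle q,v\rangle+h_0(p)-L_0(x)$ is equivalent to

$$z^{(4)}=-\nabla_zh_0,\qquad y^{(4)}=-\nabla_yh_0,\qquad w^{(4)}=\partial_wh_0.$$

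Put $\Lambda(s)=(s+1)(s+2)(s+3)(s+4)$ and $D=t\,d/dt$, so that $(t^4\eta)^{(4)}=\Lambda(D)\eta$. Since $\Lambda(i\omega)=-126$ and $\Lambda(0)=24$, there is a solution $Z_*(t)$, $t>0$, with

$$p_*(t)=(t^{4+i\omega},\ t^4e,\ 0).$$

Let $\Delta_r(x,v,q,p)=(r^2x,rv,r^3q,r^4p)$. Let $R_\ell$ multiply the complex components of $x,v,q,p$ by $e^{i\omega\ell}$. Denote the generators of $\Delta_{e^s}$ and $R_s$ by $E_1$ and $E_2$. With $Y_*=Z_*(1)$ we have

$$Z_*(t)=\Delta_tR_{\log t}Y_*.$$

The variational equation along $Z_*$ splits into two blocks. The *last block* involves the last coordinates of $x,v,q,p$. With $w=t^4\eta$ it reads

$$\Lambda(D)\eta=k(\log t)\,\eta,\qquad(x_n,v_n)=(\ddot w,\dddot w).\tag{3.2}$$

The *first block* involves the other $4(n-1)$ coordinates and does not depend on $k$. Its solutions are $\Delta_tR_{\log t}\,t^{\mathcal M}\zeta$, with a constant matrix $\mathcal M$. Rotation and time shift give the eigenvectors $E_2Y_*$ and $(E_1+E_2)Y_*$ of $\mathcal M$, with eigenvalues $0$ and $-1$. Let $W$ be their span.

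**Lemma 3.1.** *For large $K_0$ the following holds.*

*(a) The operator induced by $\mathcal M$ on the quotient by $W$ has no eigenvalue on the imaginary axis, and has $2(n-2)$ eigenvalues with positive real part.*

*(b) Let $W^+$ be the sum of $W$ and the unstable subspace of $\mathcal M$. Then $\operatorname{pr}:W^+\to\mathbb R^{2(n-1)}$ is an isomorphism.*

*Proof.* Write $z=t^{4+i\omega}(1+\alpha+i\beta)$ and $y=t^4(1+\gamma,\gamma')$. The linearized equations are

$$\Lambda(D+i\omega)(\alpha+i\beta)=-K_0(\alpha-\gamma)-126i\beta,\qquad\Lambda(D)\gamma=K_0(\alpha-\gamma),\qquad\Lambda(D)\gamma'=-K_0\gamma'.$$

For an exponent $s$ put $\mu=s+\frac52$ and $\nu=\mu^2$. Then $\Lambda(s)=(\nu-\frac14)(\nu-\frac94)$ and $\Lambda(s+i\omega)=A+iB$, where

$$A=\nu^2-\tfrac{65}2\nu+\tfrac{609}{16},\qquad B=\omega\mu(4\nu-25).$$

With $C=\nu^2+\frac{47}2\nu+\frac{7105}{16}$, multiplication gives

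$$A+126=(\nu-\tfrac{25}4)(\nu-\tfrac{105}4),\qquad A(A+126)+B^2=(\nu-\tfrac94)(\nu-\tfrac{25}4)\,C.$$

The determinant of the system for $(\alpha,\beta,\gamma)$ is therefore

$$(\Lambda+K_0)\big[A(A+126)+B^2\big]+K_0\Lambda(A+126)=(\nu-\tfrac94)(\nu-\tfrac{25}4)\Big[\Lambda C+K_0\big(2\nu^2-3\nu+\tfrac{3605}8\big)\Big].$$

The first two factors give $s=-1,-4,0,-5$.

As $K_0\to\infty$, two roots $\nu$ of the last factor tend to the roots of the quadratic, which satisfy $\operatorname{Re}\nu=\frac34$ and $|\nu|>15$. The other two are asymptotic to $\pm i\sqrt{2K_0}$. Each coordinate of $\gamma'$ contributes two roots asymptotic to $\pm i\sqrt{K_0}$. For large $K_0$ all these roots satisfy

$$(\operatorname{Re}\mu)^2=\tfrac12(|\nu|+\operatorname{Re}\nu)>\tfrac{25}4.$$

Each of these $2(n-2)$ roots thus gives one exponent with $\operatorname{Re}s>0$ and one with $\operatorname{Re}s<-5$. This proves (a), and shows that $\dim W^+=2(n-1)$.

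A solution of the variational equation with $\zeta\in W^+$ satisfies

$$\delta x=O(t),\qquad\delta v=O(1),\qquad\delta q=O(t^2),\qquad\delta p=O(t^3)\qquad(t\to0).$$

In the first block,

$$\frac d{dt}\big(\langle\delta q,\delta x\rangle+\langle\delta p,\delta v\rangle\big)=|\delta x|^2+\langle\nabla^2h_0\,\delta p,\delta p\rangle\ge|\delta x|^2.$$

If $\operatorname{pr}\zeta=0$, integration over $(0,1]$ gives $\delta x\equiv0$. Then $\delta v=0$, and $\delta q$ is constant, hence zero. In turn $\delta p$ is constant, hence zero. This proves (b). □

We fix such a $K_0$, and an integer

$$N>10e^{5P}.\tag{3.3}$$

## 4 Splines and the Control Set

We shall concentrate $k$ near many equally spaced phases, so that solutions of (3.2) behave like interpolating cubic splines. Disturbances a full period apart will then hardly interact.

Put $t=e^\ell$. Let $f$ be a measure on $(-\infty,0)$ whose variation on unit intervals is bounded. Define

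$$w_f(t)=\frac16\int(t-e^s)_+^3\,e^s\,f(ds),\qquad(Gf)(\ell)=t^{-4}w_f(t),\qquad b(f)=(\ddot w_f(1),\dddot w_f(1)).$$

Thus $Gf$ is the bounded solution of $\Lambda(D)\eta=f$. It is the convolution of $f$ with the kernel $\frac16e^{-s}(1-e^{-s})^3$, $s>0$.

For a large integer $M$ put $\ell_j=-(j-\frac12)P/M$ and $t_j=e^{\ell_j}$. Call $j$ *free* if $M$ divides $j$, and *fixed* otherwise. We identify a bounded sequence $c=(c_j)_{j\ge1}$ with the measure having mass $c_j$ at $\ell_j$, and set $d_j=(Gc)(\ell_j)$. Sequence spaces carry the supremum norm.

**Lemma 4.1.** *For large $M$ there is an $a>0$ with the following properties.*

*(a) The linear map taking $c$ to $\big((d_j)_{j\text{ fixed}},\,(c_j)_{j\text{ free}},\,b(c)\big)$ is an isomorphism.*

*(b) If $d_j=0$ for fixed $j$, $b(c)=0$, and $c_{mM}=\sigma_m\in[0,N]$ for $m\ge1$, then $|d_{mM}-a\sigma_m|\le a/40$ for all $m\ge1$.*

*Proof.* We first show that $c\mapsto(d,b(c))$ is an isomorphism. The function $w=w_c$ is a cubic spline with knots $t_j$. Put $g_j=\ddot w(t_j)/t_j^2$ and $\varkappa=e^{P/M}$. The vector $b(c)$ determines $g_1$. For $j\ge2$, continuity of $\dot w$ at $t_j$ is the standard three-term relation [5]

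$$\frac{\varkappa^{-2}}{1+\varkappa}\,g_{j+1}+2g_j+\frac{\varkappa^3}{1+\varkappa}\,g_{j-1}=6t_j^{-2}\,w[t_{j+1},t_j,t_{j-1}]=:(Ed)_j,$$

where the brackets denote the divided difference. Here $(Ed)_j$ is a combination of $d_{j-1},d_j,d_{j+1}$ whose coefficients are $O(M^2)$ and independent of $j$. For large $M$ the off-diagonal coefficients on the left have sum at most $4/3$. So any bounded $(d,b)$ determines a unique bounded $g$.

The values and second derivatives at the knots define a $C^2$ spline on $(0,t_1]$. The prescribed $\dddot w(1)$ extends it to $(0,1]$. This spline satisfies $w^{(i)}=O(t^{4-i})$ for $i\le3$, so it equals $w_c$ for a unique bounded $c$. For $j\ge2$ the number $c_j$ is a combination of $g_{j-1},g_j,g_{j+1}$ whose coefficients are $O(M)$ and independent of $j$.

Now let $b=0$ and $d_j=0$ for fixed $j$. Then $g=\frac12\sum_{i\ge0}T^iEd$, where $T$ is a nearest neighbor convolution, truncated to $j\ge2$, with $\|T\|\le2/3$. In the resulting expression for $c_{mM}$, the terms with $i\le M-4$ involve only $d_{mM}$ and are unaffected by the truncation. Hence

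$$c_{mM}=a_0\,d_{mM}+O\big(M^3(2/3)^M\|d\|\big),\tag{4.1}$$

with $a_0$ independent of $m$.

To bound $a_0$ from below, take $d_M=1$ and all other $d_j=0$. Integration by parts gives $c_Mt_M^5=\int_0^1\ddot w^2$. The Cauchy–Schwarz inequality applied to $t_M^4=\int_0^{t_M}(t_M-s)\ddot w(s)\,ds$ gives $\int\ddot w^2\ge3t_M^5$. So $c_M\ge3$, and $a_0\ge2$ for large $M$.

By (4.1) the map $(d_{mM})\mapsto(c_{mM})$ is invertible, with inverse $a_0^{-1}(I+o(1))$ as $M\to\infty$. This yields (a), and (b) with $a=1/a_0$. □

Fix $M$ and $a$. Let $\chi\ge0$ be smooth, with integral one and support in $[-\theta,\theta]$, where $\theta<P/(4M)$. Set

$$k(\ell)=\theta+K\sum_{j\in\mathbb Z\setminus M\mathbb Z}\chi(\ell-\ell_j),\qquad\chi_m(\ell)=\chi(\ell-\ell_{mM})\quad(m\in\mathbb Z).$$

Denote by $C_b$ the bounded continuous functions on $(-\infty,0]$, and by $C_b^1$ those whose derivative is also in $C_b$.

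**Lemma 4.2.** *The numbers $K$ and $\theta$ can be chosen so that the following holds.*

*(a) The operator $\mathcal A\eta=(\eta-G(k\eta),\,b(k\eta))$ is an isomorphism from $C_b^1$ onto $C_b^1\times\mathbb R^2$.*

*(b) For $\sigma\in[0,N]^{\mathbb N}$ put $f_\sigma=\sum_{m\ge1}\sigma_m\chi_m$. The solution $\eta_\sigma$ of*

$$\eta=G(k\eta+f_\sigma),\qquad b(k\eta+f_\sigma)=0$$

*satisfies $|\eta_\sigma-a\sigma_m|\le a/20$ on the support of $\chi_m$, for every $m\ge1$.*

*Proof.* Consider first the limiting case $\theta=0$, in which $\chi$ is a unit point mass. The equation $\mathcal A\eta=(g,b_0)$ then means that $\eta=g+Gc$, where

$$c_j=0\ \ (j\text{ free}),\qquad d_j=c_j/K-g(\ell_j)\ \ (j\text{ fixed}),\qquad b(c)=b_0.$$

By Lemma 4.1(a) this is uniquely solvable for large $K$. Likewise $\eta_\sigma=Gc$, where $c_{mM}=\sigma_m$, $d_j=c_j/K$ for fixed $j$, and $b(c)=0$. By Lemma 4.1(b) we can fix $K$ so large that $|\eta_\sigma(\ell_{mM})-a\sigma_m|\le a/30$ for all $\sigma$ and $m$.

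Now let $\theta\to0$. The kernel of $G$, extended by zero, is $C^2$ and decays exponentially with its derivatives. Hence $\mathcal A$ converges in operator norm to the operator of the limiting case. Also $(Gf_\sigma,b(f_\sigma))$ converges in $C_b^1\times\mathbb R^2$, uniformly in $\sigma$. Both assertions follow for small $\theta>0$. □

This fixes $k$ and hence $h_0$. We now build the options into the support function. Put

$$\varphi(s)=a\Big(\frac{s^2}2+\frac s{10}\Big).$$

The convex function $\eta\mapsto\max_{j=0,\dots,N}(j\eta-\varphi(j))$ has its corners at the points $a(j+\frac35)$. Let $\Theta$ be its convolution with an even mollifier supported in $[-a/10,a/10]$. Then $\Theta$ is smooth and convex, its derivative is bounded, and

$$\Theta(\eta)=j\eta-\varphi(j)\qquad\text{if }|\eta-aj|\le a/4,\quad j=0,\dots,N.\tag{4.2}$$

**Proposition 4.3.** *There is a conic neighborhood $V'$ of $\Gamma$ such that, for every small $\varepsilon>0$, some round function $\bar h$ on $\mathbb R^n\setminus\{0\}$ coincides on $V'$ with*

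$$h_0(p)+\varepsilon^2|z|\,\Theta\Big(\frac w{\varepsilon|z|}\Big)\sum_{m\in\mathbb Z}\chi_m(\ell).\tag{4.3}$$

*Proof.* Let $V=\{z\ne0:\ |y-|z|e|^2+w^2\le\varrho^2|z|^2\}$, with $\varrho$ so small that $h_0$ is round on $V$. The function

$$h_1=126|z|-24y_1+50\big||z|-y_1\big|+|(y',w)|=76|z|-74y_1+100\max(|z|,y_1)+|(y',w)|$$

is convex, positive off the origin, and equal to $h_0$ on $\Gamma$. On $\partial V$ we have $h_1-h_0\ge(\varrho-O(\varrho^2))|z|$, which is positive if $\varrho$ is small. Multiply $h_1$ by a constant slightly less than one and approximate. This gives a round function $h_2$ on $\mathbb R^n\setminus\{0\}$ with $h_2<h_0$ on $\Gamma$ and $h_2>h_0$ on $\partial V$.

Denote (4.3) by $h_3$. On bounded sets the function $s\mapsto\varepsilon^2\Theta(s/\varepsilon)$ and its first derivative are $O(\varepsilon)$, and its second derivative is nonnegative. Hence $h_3-h_0=O(\varepsilon)$ and $\nabla^2h_3\ge\nabla^2h_0-O(\varepsilon)$ on $V\cap\{|z|=1\}$. So $h_3$ is round on $V$ for small $\varepsilon$. The ratio $h_3/h_2$ stays above a constant greater than one on a fixed neighborhood $V'$ of $\Gamma$, and below a constant less than one near $\partial V$.

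Let $\psi$ be smooth, convex, and equal to $|s|/2$ outside a sufficiently small neighborhood of zero. Put

$$\Psi(s_1,s_2)=(s_1+s_2)\Big(\frac12+\psi\Big(\frac{s_1-s_2}{s_1+s_2}\Big)\Big),\qquad s_1,s_2>0.$$

This function is convex, homogeneous, and nondecreasing in each variable. It equals $\max(s_1,s_2)$ unless $s_1/s_2$ is near one. Take $\bar h=\Psi(h_3,h_2)$ on $V$ and $\bar h=h_2$ elsewhere. □

## 5 Main Theorems

The main work is to produce arcs that leave the rest point, reach a prescribed state, and have a prescribed cost. Put $\xi_*=(x_*,v_*)=\operatorname{pr}Y_*$.

**Proposition 5.1.** *For sufficiently small $\varepsilon$ the function $\bar h$ has the following property. Let*

$$H=\langle q,v\rangle+h(t,x,v,p)-L(t,x),$$

*where $h$ is smooth for $p\ne0$ and positively homogeneous of degree one in $p$, and $L$ is smooth with $L(t,0)=0$ and $L_x(t,0)=0$. Let $(h,L,\xi)$ be sufficiently close to $(\bar h,L_0,\xi_*)$.*

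*Then there are numbers $S_-<S_+$, depending continuously on $(h,L,\xi)$, such that for every $S\in[S_-,S_+]$ the Hamiltonian system of $H$ has a solution on an interval $(t_0,1]$, $|t_0|<1/2$, with*

$$p(t)\ne0,\qquad\lim_{t\to t_0}Z(t)=0,\qquad\operatorname{pr}Z(1)=\xi,\qquad\int_{t_0}^1L(t,x(t))\,dt=S.$$

*Proof.* **Step 1. Auxiliary Hamiltonians.** We regard the phase $\ell$ as a real variable, that is, we work on the universal cover of $\{z\ne0\}$. For a bounded sequence $\sigma$ put

$$h_\sigma=h_0+\sum_{m\ge1}\chi_m(\ell)\big(\varepsilon\sigma_mw-\varepsilon^2|z|\varphi(\sigma_m)\big),\qquad H_\sigma=H+h_\sigma-\bar h.$$

In $h_\sigma$ each turn of the spiral has its own affine function in place of $\Theta$. We shall solve the system of $H_\sigma$ for every $\sigma\in[0,N]^{\mathbb N}$. For integer sequences the result will also solve the system of $H$.

**Step 2. The moving frame.** Write $Z=\Delta_rR_\ell Y$, where $Y$ lies in the affine space $\Sigma=\{z=1\}$. Let $X$ be the Hamiltonian vector field of $r^{-4}H_\sigma(t,\Delta_rR_\ell\,\cdot)$. The map $\Delta_rR_\ell$ multiplies the symplectic form by $r^5$. With $\ell$ as the independent variable, the system of $H_\sigma$ therefore becomes

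$$Y'=\tau X(Y)-\rho E_1Y-E_2Y,\qquad(\log r)'=\rho,\qquad t'=r\tau.\tag{5.1}$$

The real numbers $\tau,\rho$ are determined by the condition $\tau X_z=4\rho+i\omega$, which keeps $Y$ in $\Sigma$. For $H_0$ we have $X_z(Y_*)=4+i\omega$, and $Z_*$ corresponds to $Y=Y_*$, $r=t=e^\ell$, $\tau=\rho=1$.

Up to rotation, the differences $\tilde h=h-\bar h$ and $\tilde L=L-L_0$ enter the rescaled Hamiltonian as

$$\tilde h(t,r^2x,rv,p)-r^{-4}\tilde L(t,r^2x).$$

Since $\tilde L$ and $\tilde L_x$ vanish at $x=0$, this function extends smoothly to $r=0$. Given $\varepsilon$, we take the data so close that $|\xi-\xi_*|\le\varepsilon^2$ and this function has $C^3$ norm at most $\varepsilon^2$ for $|t|\le2$, $0\le r\le2$, and $Y$ near the rotation orbit of $Y_*$. The constants below are independent of $\varepsilon$, of $\sigma$, and of such data.

**Step 3. The boundary value problem.** We solve (5.1) on $(-\infty,0]$. The unknown is

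$$\Xi=(Y-Y_*,\ \log r-\ell,\ t-e^\ell).$$

Its first component belongs to $C_b^1$. The second has derivative in $C_b$ and the third has derivative in $L^1$. Each of these two is normed by the norm of its derivative plus the modulus of its value at zero.

Define $\mathcal F_\sigma(\Xi)\in C_b\times C_b\times L^1\times\mathbb R^{2n}$ as follows. Its first three components are the residuals of (5.1). The last is $\operatorname{pr}Z(1)-\xi$, where $Z(1)$ is obtained by following the Hamiltonian flow from the point $\Delta_{r(0)}Y(0)$ at time $t(0)$ to time $1$.

We have $|\log r-\ell|\le(1+|\ell|)\|\Xi\|$. On a small fixed ball, therefore, $r\le2e^{\ell/2}$ and $r$ depends smoothly on $\Xi$ as an element of $C_b\cap L^1$. Consequently $\mathcal F_\sigma(\Xi)$ is continuously differentiable in $(\Xi,\sigma)$. Let $\mathcal F$ be the corresponding map for $H_0$ and $\xi_*$. It is smooth and $\mathcal F(0)=0$.

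We claim that $\mathcal F'(0)$ is an isomorphism. For $H_0$ the equation for $Y$ does not contain $r$ or $t$. The last two equations of (5.1) just determine the variations of $\log r$ and $t$ from their values at zero. The remaining linear problem splits into the two blocks of § 3.

- In the first block the linearized equation for $Y$ is given by $\mathcal M$ modulo $W$. By Lemma 3.1(a) it has a bounded solution for every bounded right-hand side, unique up to the unstable subspace. Varying $r(0)$ and $t(0)$ moves $Z(1)$ through $W$. The total freedom in $Z(1)$ is thus $W^+$. By Lemma 3.1(b) the end condition can be met in exactly one way.

- In the last block the system without the term containing $k$ has exponents $-1,\dots,-4$. So it has a unique bounded solution for any bounded right-hand side. Subtracting that solution reduces the problem to $\mathcal A\eta=(g,b_0)$, and Lemma 4.2(a) applies.

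This proves the claim.

On the fixed ball, $\mathcal F_\sigma-\mathcal F=O(\varepsilon)$ in $C^1$. Moreover $w=0$ at $Y_*$. So, up to $O(\varepsilon^2)$, the residual $\mathcal F_\sigma(0)$ consists only of the forcing term $\varepsilon f_\sigma$ in the equation for $v_n$. For small $\varepsilon$ the contraction principle gives a unique small zero $\Xi_\sigma$ of $\mathcal F_\sigma$. It is $C^1$ in $\sigma$ with bounded derivative, it is continuous in the data, and

$$\Xi_\sigma=-\mathcal F'(0)^{-1}\mathcal F_\sigma(0)+O(\varepsilon^2)=O(\varepsilon).$$

In particular $\eta:=w/(\varepsilon|z|)=\eta_\sigma+O(\varepsilon)$. By Lemma 4.2(b), for small $\varepsilon$,

$$|\eta-a\sigma_m|\le a/15\qquad\text{on the support of }\chi_m,\quad m\ge1.\tag{5.2}$$

We have obtained a solution $Z_\sigma$ of the system of $H_\sigma$ on $(t_0,1]$, where $t_0=t(-\infty)=O(\varepsilon)$. It tends to zero as $t\to t_0$, and $\operatorname{pr}Z_\sigma(1)=\xi$. Its component $p$ stays in $V'$. Its final phase is $O(\varepsilon)$, so it does not meet the supports of $\chi_m$ with $m\le0$.

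If all $\sigma_m$ are integers, then (4.2), (4.3) and (5.2) show that $h_\sigma=\bar h$ near every point $p(t)$. *In this case $Z_\sigma$ solves the system of $H$.*

**Step 4. The derivative of the cost.** Let $S(\sigma)$ be the integral of $L$ along $Z_\sigma$. Euler's identity in $p$ gives, along $Z_\sigma$,

$$L\,dt=\langle q,dx\rangle+\langle p,dv\rangle-H_\sigma\,dt.$$

Apply the first variation formula for the action to the part of $Z_\sigma$ with phase at least $\ell$. Under a variation $\delta\sigma$, the integral over this part has variation

$$\big[\langle q,\delta x\rangle+\langle p,\delta v\rangle-H_\sigma\,\delta t\big]-\int\sum_m\frac{\partial h_\sigma}{\partial\sigma_m}\,\delta\sigma_m\,dt.$$

The boundary term vanishes at the final point, where $t,x,v$ are fixed. At the initial point it is $O((1+|\ell|)r^4\|\delta\sigma\|)$, which tends to zero as $\ell\to-\infty$, uniformly in $\sigma$. The integrals also converge uniformly. Since $|z|=r^4$ and $dt=r\tau\,d\ell$, we get

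$$dS=\sum_{m\ge1}\kappa_m(\sigma)\,d\sigma_m,\qquad\kappa_m=\varepsilon^2\int\chi_m\Big(a\sigma_m+\frac a{10}-\eta\Big)r^5\tau\,d\ell.$$

By (5.2) the expression in parentheses lies between $a/30$ and $a/6$. Also $\tau=1+O(\varepsilon)$ and $r(\ell-P)/r(\ell)=e^{-P}(1+O(\varepsilon))$. Thus $\kappa_{m+1}\ge\frac1{10}e^{-5P}\kappa_m$ for small $\varepsilon$. In view of (3.3), for all $\sigma\in[0,N]^{\mathbb N}$,

$$0<\kappa_m<N\kappa_{m+1},\qquad\kappa_m=O(e^{-mP}).\tag{5.3}$$

**Step 5. The values at integer sequences leave no gaps.** Write $0^\infty$ and $N^\infty$ for the constant sequences, and put $S_-=S(0^\infty)$, $S_+=S(N^\infty)$. These numbers are continuous in the data by Step 3, and $S_-<S_+$ by (5.3).

For a finite word $\alpha$ in the digits $0,\dots,N$, let

$$I_\alpha=[S(\alpha\,0^\infty),\ S(\alpha\,N^\infty)].$$

Suppose $\alpha$ has length $m-1$ and $j<N$. Along the segment from $(\alpha,j,N^\infty)$ to $(\alpha,j+1,0^\infty)$, the derivative of $S$ is

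$$\kappa_m-N\sum_{i>m}\kappa_i<0.$$

So the left end of $I_{\alpha,j+1}$ lies below the right end of $I_{\alpha,j}$. In addition, $I_\alpha$ shares its left end with $I_{\alpha,0}$ and its right end with $I_{\alpha,N}$. It follows that $I_\alpha\subset\bigcup_jI_{\alpha,j}$.

Given $S\in[S_-,S_+]$, we can therefore choose digits $\sigma_1,\sigma_2,\dots$ so that $S\in I_{\sigma_1\dots\sigma_m}$ for every $m$. These intervals also contain $S(\sigma)$, and their lengths tend to zero by (5.3). Hence $S(\sigma)=S$, and $Z_\sigma$ is the required solution. □

**Theorem 5.2.** *For every $n\ge4$ there are a semi-algebraic convex body $U\subset\mathbb R^n$, with $0\in\operatorname{int}U$ and analytic boundary of positive curvature, points $\bar\xi_0,\bar\xi_1\in\mathbb R^{2n}$, and a nondegenerate interval $I$ with the following property.*

*Let $L(t,x)$ and $F(t,x,v,u)$ be smooth, and let $(L,F,\xi_0,\xi_1)$ be sufficiently close to $(L_0,F_0,\bar\xi_0,\bar\xi_1)$. Then $(\mathbf{OC})$ is normal and every number in $I$ is a critical value. Each such number is the cost of an extremal whose control is smooth except at two instants.*

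*Proof.* Fix $\varepsilon$ as in Proposition 5.1. Approximate $\bar h$ on the unit sphere, together with sufficiently many derivatives, by a polynomial $\Pi$. Then $h_U(p)=|p|\,\Pi(p/|p|)$ is round, analytic and semi-algebraic, so it defines a body $U$ of the required kind. We choose $\Pi$ so that $(h_U,L_0,\xi_*)$ is interior to the neighborhood in Proposition 5.1. Put

$$\bar\xi_0=(x_*,-v_*),\qquad\bar\xi_1=(x_*,v_*),$$

and shift time so that the problem is posed on $[-2,1]$.

The form $L_0$ is nondegenerate, so the equation $L_x(t,x)=0$ has a small smooth solution $\bar x(t)$. Subtract $(\bar x,\dot{\bar x})$ from $(x,v)$, and subtract $L(t,\bar x(t))$ from $L$. This preserves extremals and closeness of the data. It changes all costs by one constant, which depends continuously on $L$. We may therefore assume that $L(t,0)=0$ and $L_x(t,0)=0$.

Apply Proposition 5.1 to $(h_F,L,\xi_1)$. It gives arcs that leave $Z=0$ at times greater than $-1/2$, reach $\xi_1$ at time $1$, and have all costs in $[S_-,S_+]$.

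The substitution $(t,x,v,q,p)\mapsto(-1-t,x,-v,-q,p)$ preserves the form of the problem and of (2.1). It fixes $L_0$ and $F_0$, and takes $\bar\xi_0$ to $\xi_*$. Applying Proposition 5.1 to the reversed problem, we get an arc that starts at $\xi_0$ at time $-2$ and reaches $Z=0$ at a time less than $-1/2$. We take the one whose cost $S'$ is the lower end of the corresponding interval.

Join the two arcs by $Z\equiv0$, using the small smooth control that solves $F(t,0,0,u)=0$. This control lies in $\operatorname{int}U$. On the middle arc (2.1) holds with $\lambda=1$, because $q=p=0$ and $L_x(t,0)=0$. The concatenated $Z$ is Lipschitz, so we have an extremal, and its control is smooth off the two junctions.

Thus every number in $[S'+S_-,\,S'+S_+]$ is a critical value. The ends of this interval are continuous in the data, so for nearby data it contains a fixed interval $I$. Finally, the middle arc of an unperturbed extremal verifies the assumption of Lemma 2.2, which gives normality. □

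We close with two consequences. The first contrasts with the theorem on typical normality in [9].

**Theorem 5.3.** *Let $n\ge4$ and let $U$ be as in Theorem 5.2. Consider the semi-algebraic constraints*

$$\ddot x\in U,\qquad(x,\dot x)(0)=\xi_0,\qquad(x,\dot x)(3)=\xi_1,\qquad\int_0^3L_0(x)\,dt=c.$$

*There is a nonempty open set of $(\xi_0,\xi_1,c)\in\mathbb R^{4n+1}$ for which the problem of minimizing any smooth integral cost under these constraints is not normal.*

*Proof.* Take $(\xi_0,\xi_1)$ near $(\bar\xi_0,\bar\xi_1)$ and $c\in\operatorname{int}I$. Theorem 5.2 provides an extremal of $(\mathbf{OC})$, with $L=L_0$ and $F=F_0$, whose cost is $c$. It is feasible for the new constraints. It satisfies the maximum principle with multiplier one for the integral constraint and multiplier zero for the cost. □

For the second, let $\Phi(u)$, $u\in L^2(0,3;\mathbb R^n)$, be the cost in the unperturbed problem of Theorem 5.2 if $u$ is feasible, and $+\infty$ otherwise. This is the sum of a continuous quadratic function and the indicator of a closed convex set, so the usual subdifferentials of $\Phi$ coincide.

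The Kurdyka–Łojasiewicz inequality at $\bar u$ requires that, for some desingularizing function $\psi$,

$$\psi'(\Phi(u)-\Phi(\bar u))\,d(0,\partial\Phi(u))\ge1$$

whenever $u$ is near $\bar u$ and $\Phi(u)-\Phi(\bar u)$ is small and positive [3]. In finite dimensions it holds for every lower semicontinuous definable function [2].

**Theorem 5.4.** *The function $\Phi$ has a critical point at which the Kurdyka–Łojasiewicz inequality fails for every $\psi$.*

*Proof.* An extremal control $u$ is a critical point of $\Phi$. Indeed, $\ddot p=-\nabla L_0(x)$, so for any feasible $(\tilde x,\tilde u)$,

$$\int\langle\nabla L_0(x),\tilde x-x\rangle\,dt=\int\langle p,u-\tilde u\rangle\,dt\ge0.$$

For each $c\in I$ choose an extremal control $u_c$ of cost $c$. If the inequality holds at $u_c$, then some member $O$ of a countable base of $L^2$ contains $u_c$ and no $u_{c'}$ with $c'>c$. Each $O$ serves at most one $c$. So the inequality fails at $u_c$ for all but countably many $c\in I$. □

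We do not know whether Theorem 5.2 has an analogue for $n=2,3$, or with a cube in place of $U$.

## References

[1] S. Aubry and G. Abramovici, Chaotic trajectories in the standard map. The concept of anti-integrability, *Physica D* 43 (1990) 199–219.

[2] J. Bolte, A. Daniilidis, A.S. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007) 556–572.

[3] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* 362 (2010) 3319–3363.

[4] C. Bonatti and L.J. Díaz, Persistent nonhyperbolic transitive diffeomorphisms, *Ann. of Math.* 143 (1996) 357–396.

[5] C. de Boor, *A Practical Guide to Splines*, Springer, New York, 1978.

[6] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016) 513–534.

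[7] A.T. Fuller, Relay control systems optimized for various performance criteria, in *Proc. First IFAC Congress*, vol. 1, Butterworths, London, 1961, pp. 510–519.

[8] H. Hofer and E. Zehnder, *Symplectic Invariants and Hamiltonian Dynamics*, Birkhäuser, Basel, 1994.

[9] A.D. Ioffe, The principle of Lagrange and critical values of optimization problems, *Pacific J. Optim.* 6 (2010) 341–352.

[10] A.D. Ioffe and V.M. Tikhomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[11] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* 16 (1965) 954–957.

[12] I. Kupka, The ubiquity of Fuller's phenomenon, in *Nonlinear Controllability and Optimal Control*, Dekker, New York, 1990, pp. 313–350.

[13] A. Lerario, L. Rizzi and D. Tiberio, Sard properties for polynomial maps in infinite dimension, preprint, 2024.

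[14] A. Lerario, L. Rizzi and D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991, 2026.

[15] M.I. Ronzhina, L.A. Manita and L.V. Lokutsievskiy, Neighborhood of the second-order singular regime in problems with control in a disk, *Proc. Steklov Inst. Math.* 315 (2021) 209–222.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge Univ. Press, Cambridge, 2014.

[17] B. Wang and I. Zelenko, An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps, arXiv:2610.24080, 2026.

[18] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.

[19] M.I. Zelikin and V.F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.

[20] M.I. Zelikin, L.V. Lokutsievskii and R. Hildebrand, Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side, *J. Math. Sci.* 221 (2017) 1–136.
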